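\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Sharp Forgetting Threshold for Streaming $K$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clustering methods for data streams often carry the past forward as $K$ weighted centroids, which are discounted by a factor $\rho$ and clustered again together with each new batch. The forgetful streaming $K$-means algorithm of Bidaurrazaga, P\'erez and Cap\'o uses this update to initialize Lloyd's algorithm. It forgets old data at rate $\rho$, and we ask whether it also forgets its own errors. We prove that, when the clustering subproblems are solved exactly, errors propagate at rate $2\rho$ in the worst case, with or without Lloyd's iterations. Hence the error stays within a factor independent of $K$ and of time of the largest optimal error seen so far if and only if $\rho<1/2$. For $16/41\le\rho<1/2$ the best factor is exactly $(\sqrt{1-\rho}-\sqrt{\rho})^{-2}$. After $T$ batches it is of order $T^2$ at $\rho=1/2$ and of order $(2\rho)^T$ above. When only the centroids are stored, a moderate number of clusters already shows the transition: for every $1/2<\rho<1$ there is a noiseless, eventually periodic stream on $K=O(1/(2\rho-1))$ points that the algorithm never recovers.
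\end{abstract}

\section{Introduction}

A clustering is both a description of a data set and a compressed version of it. Streaming algorithms exploit the second role: they replace the data seen so far by a few weighted centroids, and later cluster those centroids as if they were data. The output of one step thus becomes the input of the next. We first recall what is known about this kind of repetition, and then turn to streams in which the past is discounted.

\subsection{$K$-means Problem}

Let $Y$ be a finite collection of points of $\mathbb{R}^d$ with positive weights $w(y)$. The error of a set of centroids $C$ is
\begin{equation*}
\cost(Y,C)=\sum_{y\in Y}w(y)\dist(y,C)^2 ,
\end{equation*}
and $\opt(Y)$ is its minimum over $|C|\le K$. The cost of a partition $\mathcal P$ of $Y$ is the weighted sum of squared distances from the points to the centers of mass of their parts. Its minimum over partitions into at most $K$ parts is also $\opt(Y)$. The \emph{summary} of $\mathcal P$ consists of these centers of mass, each carrying the total weight of its part.

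\paragraph{Repeated Summaries} The single-pass $K$-means of Farnstrom, Lewis and Elkan \cite{FLE} clusters each new buffer together with the summary of the earlier ones. The standard analysis of clustering summaries is due to Guha et al.\ \cite{Guha} for $K$-median and was carried over to $K$-means by Ailon, Jaiswal and Monteleoni \cite{AJM}. It loses a constant factor each time a summary is clustered again, so its guarantee is exponential in the number of rounds.

\paragraph{Lower Bounds} The closest lower bound that we know concerns Ward's method, which repeatedly performs the cheapest merge of two clusters. Gro{\ss}wendt, R\"oglin and Schmidt \cite{GRS} show that it can lose a factor $\Omega((3/2)^d)$ with $2^d$ clusters in $\mathbb{R}^d$. Ackerman and Dasgupta \cite{AD} show that incremental methods can miss cluster structure that batch methods detect. Neither work involves forgetting.

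\subsection{Streaming Data}

A common response to concept drift is to give weight $\rho^j$ to the batch received $j$ steps ago. Bidaurrazaga, P\'erez and Cap\'o \cite{BPC} study the resulting surrogate error and minimize it with their Forgetful Streaming $K$-means algorithm (FS$K$M). Its Weighted Initialization (WI) solves a weighted $K$-means problem on $2K$ points, namely the previous centroids and those of the new batch. Lloyd's algorithm is then run from that solution.

In \cite{BPC}, the choice of $\rho$ is a balance between the bias and the variance of the surrogate, and WI is justified by a bound for a single step. This leaves a question about the long run. The surrogate forgets old batches, but \emph{does the algorithm forget the errors that it made on them?} The question concerns this update rule, since other algorithms achieve a constant approximation under exponential decay by storing more points \cite{BLUZ}.

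\subsection{Contributions}

We show that the answer changes at $\rho=1/2$, and we determine the worst-case behavior below, at and above this value. The upper bound refines the argument of \cite{Guha,AJM}. The main contribution is a matching construction, in which every partition chosen by WI is the unique optimum of its subproblem and is also a strict fixed point of Lloyd's algorithm. For $\rho=1$ it shows that single-pass $K$-means with an exact solver has approximation ratio $\Theta(2^T)$ after $T$ rounds. We are not aware of an earlier tight bound for that method, or of an earlier threshold in $\rho$.

Section \ref{sec:problem} defines the problem and gives the upper bound. Section \ref{sec:worst} gives the lower bounds and the threshold. Section \ref{sec:periodic} treats periodic streams with a fixed number of clusters. The main construction is in Appendix \ref{app:data} and the theorems are proved in Appendix \ref{app:proofs}.

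\section{Error Amplification Problem}\label{sec:problem}

A stream is a sequence of batches $B_1,B_2,\dots$, indexed by arrival time. Each has $N$ points of unit weight, with repetitions allowed. Fix $0<\rho\le1$. We write $\rho Y$ for $Y$ with its weights multiplied by $\rho$, and $+$ for the union of weighted collections. The data at time $t$ are
\begin{equation*}
X_t=\rho X_{t-1}+B_t,\qquad X_0=\emptyset .
\end{equation*}

Algorithm \ref{alg} is FS$K$M with WI, started from $S_0=\emptyset$. We idealize \cite{BPC} in two ways: no batch is discarded, and steps 1 and 2 are solved exactly. The second assumption is relaxed in Section \ref{sec:approx}. If step 3 is omitted, only $S_t$ needs to be stored, and we call this the \emph{summary-only} algorithm.

\begin{algorithm}[!t]
\caption{One update of FS$K$M with WI}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} A partition of $X_{t-1}$ with summary $S_{t-1}$, and $B_t$.
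\Statex \textbf{Output:} A partition $\mathcal P_t$ of $X_t$ with summary $S_t$.
\State Partition $B_t$ optimally into at most $K$ parts, and let $S'$ be the summary.
\State Combine coincident points of $\rho S_{t-1}+S'$, and partition it optimally into at most $K$ parts. Let $\mathcal P_t$ be the induced partition of $X_t$.
\State Update $\mathcal P_t$ by any number of weighted Lloyd iterations on $X_t$.
\end{algorithmic}
\end{algorithm}

\begin{dfn}
Let $C_t$ be the set of centroids of $S_t$, and put $E_t=\cost(X_t,C_t)$ and $O_t=\opt(X_t)$. The \emph{error amplification} is
\begin{equation*}
A(\rho,T)=\sup\frac{E_T}{\max_{t\le T}O_t},\qquad A(\rho)=\sup_T A(\rho,T),
\end{equation*}
where the first supremum is over all $K$, $d$, $N$ and all runs with a nonzero denominator.
\end{dfn}

Thus $A(\rho)<\infty$ means that the algorithm always has a small error on a stream that always admits a small error. We compare with the running maximum because $E_T/O_T$ is unbounded for every $\rho$, by Theorem \ref{thm:lower}(ii) below. The surrogate error of \cite{BPC} is $E_t$ divided by the total weight of $X_t$. This normalization does not change $A(\rho)$; see the remark after the proof of Theorem \ref{thm:lower}.

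\subsection{A Bound on the FS$K$M Error}

Define $a_0=0$ and
\begin{equation}\label{eq:a}
a_t=\rho a_{t-1}+\big(1+\sqrt{\rho a_{t-1}}\big)^2 .
\end{equation}
This sequence is increasing. For $\rho<1/2$ it converges to the unique fixed point of the recursion,
\begin{equation*}
a_\infty=\big(\sqrt{1-\rho}-\sqrt{\rho}\big)^{-2}.
\end{equation*}

\begin{thm}\label{thm:upper}
Every run of Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:conv}
\sqrt{E_T}\le\sqrt5\,\sum_{t=1}^{T}(2\rho)^{(T-t)/2}\sqrt{O_t}.
\end{equation}
Moreover, $A(\rho)\le a_\infty$ for $16/41\le\rho<1/2$, and $A(\rho)\le 20/(4-9\rho)$ for $\rho<16/41$. If step 1 is replaced by $S'=B_t$, then $A(\rho,T)\le a_T$.
\end{thm}

The factor $2$ has a simple origin. A cluster that mixes distant groups of points has its centroid far from all of them. Its error is paid once because step 2 cannot split it. It can be paid a second time because step 2 treats the centroid as a data point that has to be served. When $\rho<1/2$, forgetting outweighs this effect. In particular, \eqref{eq:conv} then shows that $O_t\to0$ implies $E_t\to0$.

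\section{Worst-Case Streams}\label{sec:worst}

\subsection{Exact Solvers}

One might expect that the doubling cannot occur at every step, or that Lloyd's iterations, which see all the data, would undo it. Neither is the case.

\begin{thm}\label{thm:lower}
Let $T\ge1$ and $\varepsilon>0$. There are streams on which the following hold for all $1\le t\le T$, however many Lloyd iterations are performed.
\begin{enumerate}
\item[(i)] For $\rho\le1/2$: $O_t\le(1+\varepsilon)N$ and $E_t=a_tN$.
\item[(ii)] For any $\rho$: $O_t\le(1+\varepsilon)\rho^{t-1}N$ and $E_t=(2^t-1)\rho^{t-1}N$.
\end{enumerate}
The same holds if step 1 is replaced by $S'=B_t$.
\end{thm}

In these streams the first batch contains all the geometry. Later batches only introduce new, distant clusters, so fewer and fewer centroids are left for the first batch. Its points lie near a small set of good centers, but each good center is shared by many of the algorithm's clusters, which approach it from orthogonal directions. Merging the clusters around a good center is then slightly more expensive than a merge that moves the centroids still farther from the data. The values of $K$ and $d$ grow very quickly with $T$.

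Together, the two bounds give the main result. It holds with or without Lloyd's iterations.

\begin{thm}\label{thm:main}
$A(\rho)$ is finite if and only if $\rho<1/2$. More precisely:
\begin{enumerate}
\item[(i)] If $16/41\le\rho<1/2$, then
\begin{equation*}
A(\rho)=\frac{1}{(\sqrt{1-\rho}-\sqrt{\rho})^{2}} .
\end{equation*}
For smaller $\rho$, $a_\infty\le A(\rho)\le20/(4-9\rho)\le5a_\infty$.
\item[(ii)] $T^2/2\le A(1/2,T)\le5T^2$.
\item[(iii)] If $\rho>1/2$, then
\begin{equation*}
(2\rho)^{T-1}\le A(\rho,T)\le\frac{5\,(2\rho)^T}{(\sqrt{2\rho}-1)^2}.
\end{equation*}
\end{enumerate}
If step 1 is replaced by $S'=B_t$, then $A(\rho,T)=a_T$ for all $\rho\le1/2$ and all $T$.
\end{thm}

The experiments in \cite{BPC} use $\rho=0.347$, $0.398$ and $0.457$. All three are below the threshold, and for them $A(\rho)$ is at most $23$, $48$ and $270$. They come from the rule $\varepsilon\rho^{\tau/2}=0.01$, where $\varepsilon$ is the size of a drift and a concept lasts $\tau=10$ batches. For $\varepsilon=1$, the same rule gives $\rho>1/2$ as soon as $\tau\ge14$.

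\subsection{Approximate Solvers}\label{sec:approx}

An inexact solver moves the threshold itself.

\begin{thm}\label{thm:approx}
Let $\alpha>1$, and allow steps 1 and 2 to return any partition whose cost is at most $\alpha$ times the optimum. Then the worst-case amplification is finite for $\rho<1/(1+\alpha)$ and infinite for $\rho>1/(1+\alpha)$.
\end{thm}

\section{Periodic Streams}\label{sec:periodic}

For the summary-only algorithm, the failure to forget needs neither a large $K$ nor a supply of new clusters. Recall that merging two points $y,y'$ of weights $w,w'$ costs
\begin{equation}\label{eq:ward}
\frac{\|y-y'\|^2}{1/w+1/w'} .
\end{equation}
We call this the cost of the pair. An optimal partition of $K+1$ points merges a cheapest pair.

\subsection{An Example with Four Clusters}

Let $K=4$ and $N=1$, and let the stream cycle through the four standard basis vectors of $\mathbb{R}^4$. Assume $\rho<1$ and $\rho^2+\rho^3>1$, which holds for $\rho\ge0.755$. Write $v_i$ for the point received $i$ steps ago, $0\le i\le3$, and put $s=1+\rho+\rho^2+\rho^3$. Suppose that step 2 receives each $v_i$ with weight $\rho^i$, together with $g=\sum_i\rho^iv_i/s$ with weight $\rho^4/(1-\rho)$.

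In units of $2\rho^4/(s(1+\rho))$, the pairs $(g,v_0),\dots,(g,v_3)$ cost
\begin{gather*}
\frac{\rho^2(1+\rho+\rho^2)}{1-\rho+\rho^4},\qquad
\frac{1+\rho^3+\rho^4}{1-\rho+\rho^3},\\
\frac{1+\rho+\rho^4}{1-\rho+\rho^2},\qquad 1+\rho+\rho^2,
\end{gather*}
and any pair $(v_i,v_j)$ costs at least $s/\rho$. The pair $(g,v_3)$ is strictly the cheapest, since the first three comparisons reduce to $\rho^2+\rho^3>1$, $\rho^3>\rho^5$ and $\rho>\rho^2$. Merging it gives $\rho g+(1-\rho)v_3$ with weight $\rho^3/(1-\rho)$. The next point to arrive is $v_3$, so the same situation recurs with the coordinates shifted.

To enter this cycle, start the stream with $n$ copies of $g$. As long as the same merges are made, all weights and positions are within $O(\rho^n)$ of those above. For large $n$ the strict inequalities therefore hold forever. The stream has a single drift, followed by four noiseless clusters, and one of the four is never a centroid at any given time.

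\subsection{Approaching the Threshold}

With more clusters, this happens for $\rho$ arbitrarily close to $1/2$.

\begin{thm}\label{thm:periodic}
Let $K\ge29$ and $2^{-1+8/(K-4)}\le\rho<1$. There is a stream whose first batch has $K$ distinct points, and which from the second batch on is periodic and supported on a fixed set of $K$ points, such that the summary-only algorithm has
\begin{equation*}
\liminf_{t\to\infty}E_t>0,\qquad\text{although } O_t=O(\rho^t).
\end{equation*}
\end{thm}

Thus $K=O(1/(2\rho-1))$ clusters suffice for any $1/2<\rho<1$. By \eqref{eq:conv}, no such stream exists for $\rho<1/2$, whatever the value of $K$.

\section{Conclusions}

Besides balancing bias and variance, the forgetting parameter decides whether FS$K$M with WI is stable. The data fade at rate $\rho$, but in the worst case the errors propagate at rate $2\rho$, and neither an exact solver nor Lloyd's iterations improve this rate. Our streams are adversarial, and we make no claim about how often the effect occurs on real data.

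We have not determined the exact constant for $\rho<16/41$ when the batches are summarized first. We also leave open the threshold for each fixed $K$, and whether Theorem \ref{thm:periodic} has an analogue with Lloyd's iterations.

\appendices

\section{Data with a Prescribed Sequence of Merges}\label{app:data}

All points in this appendix have unit weight. The first lemma glues many copies of a configuration along a set $P$ of \emph{ports}. Few distinct ports remain, and different copies are at least as far apart as if they met orthogonally at a port. The proof uses an abelian cover of a graph of large girth. Covers of this kind were used in \cite{AGS,Ost} to obtain graphs of large girth that embed well in Hilbert space and in $\ell_1$.

\begin{lem}\label{lem:glue}
Let $P\subset\mathbb{R}^d$ be nonempty and affinely independent, let $Y\subset\mathbb{R}^d$ be bounded, and let $q\ge1$ be an integer. There are $J\ge1$ and isometric embeddings $\varphi_1,\dots,\varphi_J$ of $\mathbb{R}^d$ in a Euclidean space such that $|\bigcup_j\varphi_j(P)|\le J/q$ and
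\begin{equation*}
\|\varphi_i(y)-\varphi_j(y')\|^2\ge\dist(y,P)^2+\dist(y',P)^2
\end{equation*}
for all $i\ne j$ and $y,y'\in Y$.
\end{lem}

\begin{proof}
By affine independence, there is $\kappa>0$ such that $\|\sum_pn_pp\|^2\ge\kappa$ for every nonzero integer vector $(n_p)_{p\in P}$ with sum zero. Choose $g$ with $\kappa(g-2)\ge2\sup_{y\in Y}\dist(y,P)^2$.

Let $r=|P|$. Take a finite connected bipartite graph whose two classes of vertices we call sheets and hubs, such that every sheet has degree $r$, every hub has degree at least $2qr$, and every cycle contains at least $g$ sheets. For $r=1$ a star will do. For $r\ge2$ we use the theorem of Erd\H{o}s and Hajnal \cite{EH} that there are finite $r$-uniform hypergraphs whose girth and chromatic number are both arbitrarily large. A vertex-minimal induced subhypergraph that is not $2qr$-colorable is connected and has minimum degree at least $2qr$. We take its incidence graph, with the hyperedges as sheets. In both cases there are at least $2q$ times as many sheets as hubs.

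Orient the edges from sheets to hubs, and label the edges at each sheet $\sigma$ as $(\sigma,p)$, $p\in P$. Form the orthogonal sum of one copy of $\mathbb{R}^d$ per sheet, and write $y^\sigma$ for the vector $y$ in the copy $\sigma$. For an integer function $z$ on the edges, let $\Phi(z)=\sum_{\sigma,p}z(\sigma,p)\,p^\sigma$.

Fix a sheet $\sigma_0$. For a vertex $u$, let $F_u(n)$ be the set of integer flows $z$ of value one from $\sigma_0$ to $u$ with $\|z\|_\infty\le n$. Negative entries are allowed, and for $u=\sigma_0$ these flows are the circulations. Our embeddings are
\begin{equation*}
\varphi_{\sigma,z}(y)=\Phi(z)+y^\sigma,\qquad \sigma\text{ a sheet},\ z\in F_\sigma(n).
\end{equation*}
If the edge $(\sigma,p)$ ends at the hub $h$, then $\varphi_{\sigma,z}(p)=\Phi(z+\mathbf 1_{(\sigma,p)})$ belongs to $\Phi(F_h(n+1))$. The flows to any given vertex form a coset of the lattice of circulations, so $|F_h(n+1)|/|F_\sigma(n)|\to1$ as $n\to\infty$. For large $n$ there are therefore at most $J/q$ distinct ports.

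Now take $(\sigma,z)\ne(\sigma',z')$. Then $f=z'-z$ is nonzero and is conserved at every vertex other than $\sigma,\sigma'$, and
\begin{equation*}
\varphi_{\sigma',z'}(y')-\varphi_{\sigma,z}(y)=\Phi(f)+(y')^{\sigma'}-y^\sigma .
\end{equation*}
If the support of $f$ contains a cycle, it meets at least $g-2$ sheets other than $\sigma,\sigma'$. Each contributes at least $\kappa$ to the squared norm, which suffices. Otherwise the support is a nonempty forest with no leaves other than $\sigma,\sigma'$. Hence $\sigma\ne\sigma'$, and $f$ sends one unit along a simple path from $\sigma$ to $\sigma'$. The components of the difference in the copies $\sigma$ and $\sigma'$ are then $p-y$ and $y'-p'$ for some $p,p'\in P$, which again suffices.
\end{proof}

The second lemma identifies the optimal partition of a union of products. Let $V(q,\delta)$ be the vertex set of a regular simplex with $q$ vertices, center $0$ and $\|v\|^2=\delta$ for every vertex $v$.

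\begin{lem}\label{lem:fibre}
Given $Q,\delta,\gamma>0$, the following holds for all large $q$, with $V=V(q,\delta)$. Let $Y$ be a finite union of blocks, each isometric to a product $M\times V$ with $|M|\le Q$. Suppose that squared distances are at least $\gamma$ between distinct points of $M$, and at least $2\delta+2\gamma$ between different blocks. Then the fibers $\{m\}\times V$ form the unique optimal partition of $Y$ into at most $|Y|/q$ parts.
\end{lem}

\begin{proof}
Put $b=\delta q/(q-1)$ and $F=8\delta Q$. Take $q\ge2$ so large that $2b\le2\delta+\gamma$ and $q>4F/\gamma$. Two points of one fiber are at squared distance $2b$. Two points of different fibers are at squared distance at least $2b+\gamma$, unless they have the same block and the same simplex vertex. Such exceptional pairs are at squared distance at least $\gamma$.

Consider a part $S$ with $s$ points, of which $s-r$ lie in its most represented fiber. At least $sr$ ordered pairs of $S$ lie in different fibers, and at most $2Qr$ of these are exceptional. The cost of $S$ is $1/(2s)$ times the sum of squared distances over its ordered pairs. Since $b\le2\delta$,
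\begin{equation*}
\cost(S)\ge b(s-1)+r\Big(\frac\gamma2-\frac{F}{2s}\Big).
\end{equation*}
We claim that the last term is at least $F(s/q-1)$, with equality only if $S$ is a fiber. If $s<q/2$, it is at least $-F/2>F(s/q-1)$. If $s\ge q/2$, it is at least $r\gamma/4\ge Fr/q\ge F(s-q)/q$, and equality forces $r=0$ and $s=q$.

A partition into $k\le|Y|/q$ parts thus costs at least
\begin{equation*}
b(|Y|-k)+F(|Y|/q-k)\ge\delta|Y|,
\end{equation*}
and the value $\delta|Y|$ is attained by the fibers and by no other partition.
\end{proof}

\begin{prop}\label{prop:levels}
Let $0<\delta_1<\dots<\delta_T$, and put $\Delta_t=\delta_1+\dots+\delta_t$, with $\Delta_0=0$. Let $\eta_1\ge\dots\ge\eta_T\ge0$ and $o_t>\eta_t^2\Delta_{t-1}$, and assume that
\begin{equation}\label{eq:cond}
\delta_s<(1+2\eta_t)\Delta_{s-1}+o_t\qquad(1\le s\le t\le T).
\end{equation}
Then there is a finite Euclidean set $Z$ with nested partitions, called levels $0,\dots,T$. Level $t$ has $k_t$ parts of equal size, where $|Z|=k_0>\dots>k_T$, and the following hold for $1\le t\le T$.
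\begin{enumerate}
\item[(a)] Every $x\in Z$ is at squared distance $\Delta_t$ from the centroid $m_t(x)$ of its part at level $t$, and is strictly farther from the centroids of the other parts.
\item[(b)] Level $t$ is induced by the unique optimal partition of the centroids of level $t-1$ into at most $k_t$ parts.
\item[(c)] There is a set of at most $k_t$ centers that is within squared distance $o_t$ of every $x\in Z$.
\end{enumerate}
\end{prop}

\begin{proof}
We build sets $Z_t$ with levels $0,\dots,t$, starting from a single point $Z_0$, and take $Z=Z_T$. Put $\eta_0=\eta_1$. We maintain the following invariant. For $x\in Z_t$, $0\le\eta\le\eta_t$, $s\le t$, and any part at level $s$ with centroid $m$,
\begin{equation}\label{eq:inv}
\|x+\eta(x-m_t(x))-m\|^2\ge(1+2\eta)\Delta_s+\eta^2\Delta_t,
\end{equation}
with equality exactly when the part contains $x$. It is trivial for $Z_0$. For $\eta=0$ it gives (a), and shows that the centroids of each level are distinct.

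\emph{Gluing.} Given $Z_{t-1}$, add a new orthonormal direction $e_x$ for each of its points, and define the ports
\begin{equation*}
p(x)=x+\eta_t(x-m_{t-1}(x))+\sqrt{o_t-\eta_t^2\Delta_{t-1}}\;e_x .
\end{equation*}
They form an affinely independent set $P$, and $\|p(x)-x\|^2=o_t$. By the invariant, every centroid $m$ of a level $s\le t-1$ satisfies
\begin{equation}\label{eq:port}
\dist(m,P)^2\ge(1+2\eta_t)\Delta_s+o_t .
\end{equation}
Let $q_t\ge2$ be an integer to be fixed below. Apply Lemma \ref{lem:glue} with $q=q_t$, taking for $Y$ a ball that contains all the centroids and all the points $x+\eta(x-m_{t-1}(x))$ with $0\le\eta\le\eta_t$. Let $W$ be the union of the $J$ copies of $Z_{t-1}$, each with its own levels. The right side of \eqref{eq:port} exceeds $(1+2\eta)\Delta_s+\eta^2\Delta_{t-1}$ for $\eta\le\eta_t$. So the copies are disjoint, and the invariant of $Z_{t-1}$ holds for $W$ in this range of $\eta$.

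\emph{Product.} Let $V=V(q_t,\delta_t)$ and $Z_t=W\times V$. For $s<t$, the parts at level $s$ are $U\times\{v\}$, with $U$ a part of $W$ at level $s$ and $v\in V$. The parts at level $t$ are $U\times V$, with $U$ at level $t-1$. For the point $(x,v)$, the second factor contributes $(1+\eta)^2\delta_t$ to the left side of \eqref{eq:inv} if $s=t$. If $s<t$ and the part is $U\times\{v'\}$, it contributes
\begin{equation*}
\|(1+\eta)v-v'\|^2=\eta^2\delta_t+(1+\eta)\|v-v'\|^2 .
\end{equation*}
Adding the bound for $W$ proves the invariant for $Z_t$, including the equality case.

\emph{Property (c).} The product of the glued ports with $V$ has at most $J$ points, and is within squared distance $o_t$ of every point of $Z_t$. Level $t$ of $Z_t$ has at least $J$ parts. Since $Z_T$, with its levels up to $t$, is a disjoint union of isometric copies of $Z_t$, (c) follows.

\emph{Property (b).} Let $M$ be the set of centroids of level $t-1$ in $Z_{t-1}$. The centroids of that level in $Z_T$ form blocks isometric to $M\times V$. Given two blocks, let $u\ge t$ be the least index for which they belong to the same copy of $Z_u$. Either they lie in different glued copies at step $u$, or $u>t$ and they have different simplex vertices at step $u$. In the first case, Lemma \ref{lem:glue} and \eqref{eq:port} bound their squared distance below by $2((1+2\eta_u)\Delta_{t-1}+o_u)$. In the second case it is at least $2\delta_u$.

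By the hypotheses, these bounds exceed $2\delta_t$ by a margin that depends only on the given parameters. Hence the hypotheses of Lemma \ref{lem:fibre} hold with $Q=|M|$ and with a $\gamma>0$ that depends only on these parameters and on $Z_{t-1}$. Fixing $q_t$ large enough for that lemma gives (b).
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:upper}}]
Let $D_t=\cost(\mathcal P_t)$, so that $E_t\le D_t$ and $D_0=0$. By the usual decomposition of squared distances around a center of mass, the partition of $X_t$ induced in step 2 costs $\rho D_{t-1}$ plus the optimal values of steps 1 and 2. Step 3 does not increase this cost. Also, if $S$ is the summary of a partition $\mathcal P$ of $Y$, the triangle and Minkowski inequalities give
\begin{equation}\label{eq:mink}
\sqrt{\cost(S,C)}\le\sqrt{\cost(\mathcal P)}+\sqrt{\cost(Y,C)} .
\end{equation}

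Let $C$ be optimal for $X_t$, and let $\Omega\ge O_t$. Put $x=\sqrt{\rho D_{t-1}}$ and $u=\sqrt{\cost(\rho X_{t-1},C)}$, so that $\cost(B_t,C)\le\Omega-u^2$. Step 1 costs at most $\Omega-u^2$. Applying \eqref{eq:mink} to $\rho S_{t-1}$ and to $S'$ shows that step 2 costs at most $(x+u)^2+4(\Omega-u^2)$. Therefore
\begin{equation}\label{eq:step}
D_t\le2x^2+2xu+5\Omega-4u^2,\qquad 0\le u\le\sqrt\Omega .
\end{equation}
With $\Omega=O_t$, this gives $\sqrt{D_t}\le\sqrt{2\rho D_{t-1}}+\sqrt{5O_t}$, and \eqref{eq:conv} follows.

For the other claims, rescale so that $\max_{t\le T}O_t=1$, and take $\Omega=1$. The right side of \eqref{eq:step} increases with $x$. For $x\ge4$ it is largest at $u=1$, where it equals $x^2+(x+1)^2$. If $16/41\le\rho<1/2$, then $\sqrt{\rho a_\infty}\ge4$, so $D_{t-1}\le a_\infty$ implies $D_t\le a_\infty$. Maximizing over all real $u$ gives $D_t\le\frac94\rho D_{t-1}+5$, and hence the bound $20/(4-9\rho)$ for smaller $\rho$. Finally, if $S'=B_t$, the same argument gives
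\begin{equation*}
D_t\le x^2+(x+u)^2+1-u^2\le x^2+(x+1)^2,
\end{equation*}
so $D_t\le a_t$ by induction.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:lower}}]
Given a set $Z$ from Proposition \ref{prop:levels}, let $N=|Z|$, $K=k_1$ and $B_1=Z$. For $2\le t\le T$, let $B_t$ consist of $N$ points occupying exactly $k_{t-1}-k_t$ new locations. Place these locations so far from each other and from $Z$ that each is alone in every optimal partition in step 2 up to time $T$. Then $k_t$ clusters remain for $Z$ at time $t$. By (b) and induction, step 2 induces level $t$ on $Z$. By (a), Lloyd's iterations do not change it. With (c), we obtain
\begin{equation*}
E_t=\rho^{t-1}N\Delta_t,\qquad O_t\le\rho^{t-1}No_t .
\end{equation*}

For (ii), take $\delta_t=2^{t-1}$, $\eta_t=0$ and $o_t=1+\varepsilon$. Then $\Delta_t=2^t-1$, and \eqref{eq:cond} holds.

For (i), let $\beta_t=\sqrt{\rho a_{t-1}}$, which increases from $\beta_1=0$. Take
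\begin{equation*}
\delta_t=\rho^{1-t}(1+\beta_t)^2,\qquad o_t=\rho^{1-t}+\varepsilon,
\end{equation*}
with $\eta_t=1/\beta_t$ for $t\ge2$ and $\eta_1=1/\beta_2$. By \eqref{eq:a}, $\Delta_t=\rho^{1-t}a_t$ and $\Delta_{t-1}=\rho^{1-t}\beta_t^2$. All the hypotheses other than \eqref{eq:cond} are now immediate.

Let $h_s(t)=(1+2\eta_t)\Delta_{s-1}+\rho^{1-t}$. Since $h_s(s)=\delta_s$, it suffices to show that $h_s(t)$ is nondecreasing for $t\ge s$. This is clear for $s=1$. For $t\ge s\ge2$, write $\beta=\beta_t$ and $\eta=\eta_{t+1}$. Using $\Delta_{s-1}\le\Delta_{t-1}$ and $1/\rho=a_t\eta^2$, we get
\begin{equation*}
\rho^{t-1}\big(h_s(t+1)-h_s(t)\big)\ge a_t\eta^2+2\beta^2\eta-(2\beta+1).
\end{equation*}
Since $a_t=2\beta^2+2\beta+1$, the right side vanishes at $\eta=(2\beta+1)/a_t$, and it increases with $\eta\ge0$. Finally, $\rho\le1/2$ gives
\begin{equation*}
a_t^2\eta^2=a_t/\rho\ge2a_t>(2\beta+1)^2 .
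\end{equation*}
So the right side is positive, and \eqref{eq:cond} holds.
\end{proof}

\emph{Remark.} At the price of one extra time step, we may take $K=k_0$ and let $B_{t+1}$ introduce $k_{t-1}-k_t$ locations. Every batch then has at most $K$ distinct points, so step 1 is trivial. With one more centroid, this stream can be preceded by arbitrarily many batches at one more distant location. The total weight of $X_t$ then varies by a factor arbitrarily close to $1$ during the construction, so the lower bounds on $A(\rho)$ hold for normalized errors. The upper bounds hold for them because the total weight increases with $t$.

\begin{proof}[Proof of \textbf{Theorem \ref{thm:main}}]
The upper bounds follow from Theorem \ref{thm:upper}. The inequality $20/(4-9\rho)\le5a_\infty$ reduces to $81\rho\le64(1-\rho)$, which holds for $\rho<16/41$. Letting $\varepsilon\to0$ in Theorem \ref{thm:lower} gives $A(\rho,T)\ge a_T$ for $\rho\le1/2$, and $A(\rho,T)\ge\rho^{T-1}(2^T-1)\ge(2\rho)^{T-1}$ for all $\rho$. At $\rho=1/2$,
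\begin{equation*}
\beta_{t+1}^2=\tfrac12\big(\beta_t^2+(\beta_t+1)^2\big)\ge\big(\beta_t+\tfrac12\big)^2,
\end{equation*}
so $a_T=2\beta_{T+1}^2\ge T^2/2$.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:approx}}]
Let $U\le\rho D_{t-1}+\alpha O_t$ be the sum of $\rho D_{t-1}$ and the cost of step 1. By \eqref{eq:mink}, $D_t\le U+\alpha(\sqrt U+\sqrt{O_t})^2$. Hence
\begin{equation*}
\sqrt{D_t}\le\sqrt{(1+\alpha)\rho D_{t-1}}+\big(1+\sqrt{1+\alpha}\big)\sqrt{\alpha O_t},
\end{equation*}
which proves the first claim.

For the second, run the construction of Proposition \ref{prop:levels} with $\delta_t=\alpha(\Delta_{t-1}+1)$, $\eta_t=0$ and $o_t=2$, so that $\Delta_t=(1+\alpha)^t-1$. The proofs of (a) and (c) do not use \eqref{eq:cond}. We replace (b) as follows.

Let $Y$ be the set of centroids of level $t-1$, and let $b=\min\{\delta_t,\Delta_{t-1}+2\}>\delta_t/\alpha$. The distance bounds in the proof of (b) show that two points of $Y$ are at squared distance at least $2b$, unless they have the same block and the same simplex vertex. A part of size $s$ therefore costs at least $b(s-Q)$, and a partition into at most $|Y|/q_t$ parts costs at least $b|Y|(1-Q/q_t)$. The fibers cost $\delta_t|Y|$, so they are an admissible output when $q_t$ is large. The stream in the proof of Theorem \ref{thm:lower} now has amplification at least $\rho^{T-1}((1+\alpha)^T-1)/2$.
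\end{proof}

The last proof needs a criterion for several simultaneous merges.

\begin{lem}\label{lem:match}
Let $f>0$. Suppose that, among $K+m$ weighted points, $m$ disjoint pairs cost at most $f$ each and all other pairs cost more than $f$. Then merging these $m$ pairs gives the unique optimal partition into at most $K$ parts.
\end{lem}

\begin{proof}
Write $W_{ij}$ for the cost \eqref{eq:ward} of a pair. A part $S$ of total weight $w(S)$ satisfies
\begin{equation*}
\cost(S)-f(|S|-1)=\sum_{\{i,j\}\subset S}\frac{w_i+w_j}{w(S)}(W_{ij}-f),
\end{equation*}
and the coefficients lie in $(0,1]$. Summing over at most $K$ parts gives a cost of at least $fm+\sum(W_{ij}-f)=\sum W_{ij}$, where both sums are over the $m$ given pairs. Equality requires exactly $K$ parts, none of which contains any other pair.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:periodic}}]
We use two distant copies of one configuration. In each, a misplaced centroid absorbs points one at a time, at a geometrically growing cost. It then forces a misplaced centroid to appear in the other copy, and is itself removed. We first describe this without discounting.

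\emph{Parameters.} Let $L=\lfloor(K-7)/2\rfloor\ge11$. The hypothesis gives $\rho^{-(L+2)}\le2^{L-2}$. Since $1/\rho<2$ and $2(3/2)^L\le2^{L-2}$, there is an integer $\Pi\ge L+2$ for which $\Lambda=\rho^{-\Pi}$ lies in $[(3/2)^L,2^{L-2}]$. In particular, $\Lambda>\max\{64,2L\}$. As $(2-1/L)^{L-1}\ge2^{L-2}$, we can write $\Lambda=\frac32\lambda^{L-1}$ with $3/2\le\lambda\le2-1/L$.

Put $p_1=1/5$, $p_j=(\lambda-1)/(\lambda+1)$ for $2\le j\le L$, and $p_{L+1}=1/2$. Let $e_0,\dots,e_{L+1}$ be orthonormal. Starting from $g_0=0$ and $w_0=r_0=1$, define for $1\le j\le L+1$
\begin{align*}
w_j&=w_{j-1}/(1-p_j), & x_j&=g_{j-1}+\sqrt{r_{j-1}/p_j}\,e_j,\\
r_j&=(1+p_j)r_{j-1}, & g_j&=g_{j-1}+\sqrt{p_jr_{j-1}}\,e_j,
\end{align*}
and $u_j=p_jw_j$. Let $f_j=w_{j-1}r_{j-1}$ and $\lambda_j=f_{j+1}/f_j=(1+p_j)/(1-p_j)$. Thus $f_1=1$, $f_2=3/2$, $f_{L+1}=\Lambda$ and $f_{L+2}=3\Lambda$. Direct computation gives
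\begin{align}
\|x_j-g_{j-1}\|^2&=r_{j-1}+f_j/u_j,\label{eq:d1}\\
\|x_j-g_j\|^2&=f_j/u_j-(1-p_j)r_{j-1}\label{eq:d2}\\
&=r_j+(2-\lambda_j)f_j/u_j.\label{eq:d3}
\end{align}
Write $(y,w)$ for a point $y$ of weight $w$. Merging $(g_{j-1},w_{j-1})$ with $(x_j,u_j)$ costs $f_j$ and produces $(g_j,w_j)$.

We call $(x_j,u_j)$ a \emph{light} point. Let $y_\pm=\pm\sqrt{9/8}\,e_0$. The \emph{heavy} points are $(y_+,\Lambda^2/4)$ and $(y_-,\Lambda^2/2)$, of index $0$, and $(x_i,\Lambda^2u_i)$, of index $i$, for $1\le i\le L$. For a heavy point $(c,H)$ of index $i$, the quantity $\|c-g_n\|^2-r_n$ is the same for all $n\ge i$. It equals $1/8$ if $i=0$, and is given by \eqref{eq:d3} otherwise. Its product with $H$ is at least $\Lambda^2\min\{1/32,1/L\}$, so
\begin{equation}\label{eq:heavy}
\|c-g_n\|^2>r_n+2\Lambda/H\qquad(n\ge i).
\end{equation}

\emph{Growth.} For $0\le n\le L+1$, let $G_n$ consist of $(g_n,w_n)$, the light points with $j>n$, and the heavy points of index at most $n$. We claim that every pair of $G_n$ other than $\{g_n,x_{n+1}\}$ costs more than $f=\min\{f_{n+1},2\Lambda\}$. By \eqref{eq:ward}, we need each squared distance to exceed $f/w+f/w'$. Note that $f/w_n\le r_n$.
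\begin{itemize}
\item For $g_n$ and a heavy point, use \eqref{eq:heavy}.
\item For $g_n$ and a light $x_j$ with $j>n+1$, use \eqref{eq:d1} and $\|x_j-g_n\|\ge\|x_j-g_{j-1}\|$.
\item For light $x_i,x_j$ with $i<j$, the squared distance is at least $\|x_i-g_i\|^2+\|x_j-g_{j-1}\|^2$. This exceeds $f_i/u_i+f_j/u_j$ by \eqref{eq:d1} and \eqref{eq:d2}.
\item For a heavy $c$ of index less than $j$, we have $\|c-x_j\|^2=\|c-g_{j-1}\|^2+\|x_j-g_{j-1}\|^2$. Bound the first term by \eqref{eq:heavy}. Bound the second by \eqref{eq:d1} if $x_j$ is light, and by $\|x_j-g_j\|^2$ and \eqref{eq:heavy} if it is heavy.
\item The heavy pair $\{y_+,y_-\}$ costs $3\Lambda^2/4$.
\end{itemize}

\emph{Creation.} Let $R$ consist of $(y_+,1/4)$, $(y_-,1/2)$ and all the light points. The pair $\{y_+,y_-\}$ costs $3/4$, and every other pair costs more. For two light points this was shown above. For the rest it suffices that
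\begin{equation*}
\|y_\pm-x_j\|^2=\frac18+2r_{j-1}+\frac{f_j}{u_j}>3+\frac{3}{4u_j}.
\end{equation*}
For $j=1$ this reads $49/8>6$. For $j\ge2$ it follows from $r_{j-1}\ge6/5$ and $(f_j-3/4)/u_j\ge f_j/(2u_j)\ge r_{j-1}/2$.

Merging $y_+$ and $y_-$ produces $(-y_+/3,3/4)$. Add a new point $(y_+,1/4)$ and call the result $R'$. The pair $\{-y_+/3,y_+\}$ costs $3/8$, and merging it produces $(g_0,w_0)$. Every other pair of $R'$ costs more than $3/4$, because $-y_+/3$ is farther than $g_0$ from each light point and has $3/4$ of its weight.

\emph{Removal.} Add to $G_{L+1}$ a point $z$ of weight $\Lambda^2u_{L+1}-w_{L+1}$, placed so that its center of mass with $g_{L+1}$ is $x_{L+1}$. Call the result $G'$. The pair $\{g_{L+1},z\}$ costs $\Lambda^3/(\Lambda^2-2)<3\Lambda/2$, and merging it turns $G'$ into $\Lambda^2R$. All other pairs cost more than $2\Lambda$, since $z$ is heavier than $g_{L+1}$ and farther from every heavy point.

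\emph{Schedule.} Starting from $R$, one copy goes through the following $2(L+2)$ rounds. The third column shows the set after the input of the round has been added.
\begin{center}\footnotesize
\setlength{\tabcolsep}{2.5pt}
\begin{tabular}{|c|c|c|c|c|}\hline
Round $n$ & Input & Set & Merge & $\pi_n$\\\hline
$-1$ & none & $R$ & $y_+,y_-$ & $3/4$\\
$0$ & $(y_+,1/4)$ & $R'$ & $-y_+/3,y_+$ & $3/4$\\
$1,\dots,L$ & heavy, index $n{-}1$ & $G_{n-1}$ & $g_{n-1},x_n$ & $f_n$\\
$L{+}1$ & heavy, index $L$ & $G_L$ & none & $3\Lambda/4$\\
$L{+}2$ & none & $G_L$ & none & $3\Lambda/4$\\
$L{+}3$ & none & $G_L$ & $g_L,x_{L+1}$ & $\Lambda$\\
$L{+}4$ & $z$ & $G'$ & $g_{L+1},z$ & $3\Lambda/2$\\
up to $2L{+}2$ & none & $\Lambda^2R$ & none & $\Lambda f_{n-L-2}$\\\hline
\end{tabular}
\end{center}
In each round the indicated pair costs at most $\pi_n$, and all others cost more. For the last row, this uses $\Lambda f_L=\Lambda^2/\lambda<3\Lambda^2/4$. The schedule then repeats with all weights multiplied by $\Lambda^2$.

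Run the second copy $L+2$ rounds behind the first, with its weights multiplied by $\Lambda$. Since $\pi_{n+L+2}=\Lambda\pi_n$, both copies have the same threshold in each round. After its merge, a copy has $L+2$ points in rounds $-1$ and $0$, $L+4$ points in rounds $L+1$ and $L+2$, and $L+3$ points otherwise. Together the copies therefore always retain $2L+6$ points. After every $L+2$ rounds, insert $\Pi-L-2$ rounds with no input and no merge.

\emph{The stream.} Let the first batch be the joint state after some round, and let the later batches be the subsequent inputs. Multiply the weights in batch $t$ by $\varepsilon\rho^t$. Since $\rho^\Pi\Lambda=1$, the batches have period $2\Pi$ from the second on. For small $\varepsilon$, bring the total weight of each batch up to $1$ by dividing the remainder equally among $K-2L-6\in\{1,2\}$ further fixed locations.

Under discounting, the state of the two copies at time $t$ is $\varepsilon\rho^t$ times the state described above. All weights are bounded below and all thresholds are bounded above, uniformly in $t$. So we can place the two copies and the further locations far enough apart that every pair between them exceeds the threshold. No batch has more than $K$ distinct points, so step 1 is trivial. By Lemma \ref{lem:match}, the algorithm follows the schedule forever.

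To obtain unit weights, change the weights in the finitely many distinct batches by factors in $[1-\theta,1+\theta]$, so that they are rational and still sum to $1$. Then clear denominators. Before that last rescaling, and as long as the same merges are made, every cluster weight changes by a factor in $[1-\theta,1+\theta]$ and every centroid moves by $O(\theta)$, uniformly in $t$. The discounted states of the two copies are periodic, and in each round the merged pairs are strictly cheaper than all other pairs. For small $\theta$ the merges are therefore unchanged.

From the second batch on, the stream is supported on $K$ sites: the points $y_\pm,x_1,\dots,x_L,z$ of each copy, and the further locations. Hence $O_t=O(\rho^t)$. On the other hand, $C_t$ always contains a point within $O(\theta)$ of $x_{L+1}$ or $g_{L+1}$ in the first copy, and neither of these is a site. The other $K-1$ centroids cannot be close to all $K$ sites. So there is $\gamma>0$ such that, at every time, some site is at distance at least $\gamma$ from $C_t$. Every site receives data in each period, so its weight in $X_t$ is eventually bounded below. Thus $\liminf E_t>0$.
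\end{proof}

\end{document}
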